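# A sharp logarithmic limit on the block size in the empirical characteristic function method for stable seasonal fractional ARIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Empirical Characteristic Function (ECF) method fits a time series model by matching the joint characteristic function of $m+1$ consecutive observations. Ndongo, Diongue, Diop and Dossou-Gbété (2012) apply it, with a Gaussian weight and fixed $m$, to seasonal fractional ARIMA processes with standard symmetric $\alpha$-stable innovations. This paper determines how fast $m$ may tend to infinity with the number $n$ of blocks. For $1<\alpha<2$ and any fixed Gaussian weight $e^{-\tau|r|^2}$, the answer is governed by a relative entropy rate $R\in(0,\alpha^{-1}\log 2]$. If $m\le(1-\varepsilon)R^{-1}\log n$, the estimator is consistent on compact, identifiable sets of stationary invertible models. If $m\ge(1+\varepsilon)R^{-1}\log n$, it is inconsistent: with probability tending to one, the criterion has no stationary point in a fixed neighbourhood of the true parameter.

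*Keywords:* Seasonal fractional ARIMA, Stable distributions, ECF estimate, Moving blocks, Consistency threshold, Relative entropy.

## 1. Introduction

The stable seasonal fractional ARIMA (ARFISMA) model of Diongue *et al.* [7] adds seasonal long memory to the infinite variance model of Kokoszka and Taqqu [11]. Its likelihood is intractable, but its joint characteristic functions are explicit. Ndongo *et al.* [14] therefore estimate it by the ECF method of Knight and Yu [10], with moving blocks of $m+1$ observations and the weight $\exp(-r'r)$. Their asymptotic theorem keeps $m$ fixed. They expect long blocks to be asymptotically more efficient, because the process is not Markovian, but they have no theoretical rule for $m$ and select it by simulation.

Earlier work does not say how long the blocks can be. The efficiency results of Feuerverger [8] and of [10] use optimal weights and increase $m$ only after the sample size has gone to infinity. Ljungdahl and Podolskij [12] treat linear fractional stable motion in fixed dimension. With a Gaussian weight, the ECF criterion is a squared maximum mean discrepancy. Briol *et al.* [3] and Chérief-Abdellatif and Alquier [5] bound the error of such estimators in that discrepancy, which gives sufficient conditions for consistency. Ramdas *et al.* [15] show that the corresponding tests lose power in high dimension. We know of no earlier sharp limit on the block size for consistency of the estimator.

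The objective of this paper is to find that limit. For $1<\alpha<2$ and a fixed Gaussian weight, we prove that consistency, in probability and under compactness and identifiability assumptions, extends up to $m\approx R^{-1}\log n$ and no further. Beyond this point the criterion increases with $\alpha$ throughout a neighbourhood of the true parameter, so even a local minimization started at the true value fails.

The mechanism is that the data enter the criterion through an average of likelihood ratios. For independent samples, such an average approaches its mean only once $\log n$ exceeds a relative entropy, provided that the log-likelihood ratio is concentrated. This principle is due to Chatterjee and Diaconis [4], and is related to the random energy model (Derrida [6], Ben Arous *et al.* [1]). Here we must prove the concentration for a process with long memory and infinite variance, and make the estimates uniform in the parameter. Our main tool is the log-concavity of the characteristic function, which holds although the stable density is not log-concave.

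Section 2 recalls the model. Section 3 defines $R$ and states the results, and Section 4 concludes. The proofs are in three appendices.

## 2. Model

### 2.1. Stable distributions

A random variable $Z$ is standard symmetric $\alpha$-stable (S$\alpha$S) if $\mathbb E e^{iuZ}=e^{-|u|^\alpha}$. We always take $1<\alpha<2$. The following facts are classical [16, 18].

The density $p$ of $Z$ is smooth, $p(z)\asymp(1+|z|)^{-1-\alpha}$, and $p'/p$ is bounded. Moreover, $Z$ has the series representation
$$Z\overset{d}{=}\sigma(\alpha)\sum_x \operatorname{sgn}(x)\,|x|^{-1/\alpha}.\tag{1}$$
Here $x$ runs, in order of increasing $|x|$, through a unit Poisson process on $\mathbb R$, and $\sigma$ is analytic on $(1,2)$.

### 2.2. Stable ARFISMA model

Let $(Z_t)$ be i.i.d. S$\alpha$S and let $s$ be the seasonal period. The ARFISMA-S$\alpha$S process is
$$X_t=\sum_{j\ge0}c_jZ_{t-j},\qquad \sum_{j\ge0}c_jz^j=(1-z)^{-d}(1-z^s)^{-D}\,\frac{\theta(z)\Theta(z^s)}{\phi(z)\Phi(z^s)}.\tag{2}$$
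The four polynomials have fixed orders and constant term 1, so $c_0=1$. We put $c_j=0$ for $j<0$. The parameter $\psi$ consists of $\alpha$, $d$, $D$ and the polynomial coefficients. We call $\psi$ *admissible* if the polynomials have no zero in $|z|\le1$ and
$$1<\alpha<2,\qquad |d+D|<1-1/\alpha,\qquad |D|<1-1/\alpha .$$
These are the stationarity and invertibility conditions of [7], without the Gaussian case.

Every admissible point has a bounded complex neighbourhood $O$, and exponents $1<\alpha_-<\alpha_+<2$ and $1/\alpha_-<\beta<1$, such that on the closure of $O$
$$\frac1{\alpha_+}<\operatorname{Re}\frac1\alpha<\frac1{\alpha_-},\qquad |c_j|\le C(1+j)^{-\beta},\qquad |c_j-c_{j-s}|\le C(1+j)^{-\beta-1}\quad(j\ge0).\tag{3}$$
Indeed, the function in (2) is $O(|1-z^s|^{\beta-1})$ on a disc of radius greater than 1, slit outwards from the $s$-th roots of unity. Cauchy's formula along the boundary of this domain, applied to the function and to its product with $1-z^s$, gives the two bounds.

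## 3. ECF method with growing blocks

### 3.1. The criterion and its entropy rate

We observe $X_1,\dots,X_T$ under an admissible parameter $\psi_0$, with stability index $\alpha_0$. Put $N=m+1$, $n=T-m$, $Y_t=(X_t,\dots,X_{t+m})$ and $Y=Y_1$. For $r\in\mathbb R^N$ and integers $j\le N$, define
$$a_j=(c_{t-j})_{t=1}^N,\qquad b_j(r)=a_j\cdot r,\qquad U_\psi(r)=\sum_{j\le N}|b_j(r)|^\alpha .$$
Then $Y=\sum_ja_jZ_j$, and its characteristic function is $c(r;\psi)=e^{-U_\psi(r)}$, as in Theorem 3.1 of [14].

Fix $\tau>0$, and let $\gamma$ be the probability measure on $\mathbb R^N$ with density proportional to $e^{-\tau|r|^2}$. The choice in [14] is $\tau=1$. The ECF estimator $\hat\psi_n$ is any measurable minimizer, over a parameter set $\Psi$, of
$$I_n(\psi)=\int|\hat c_n(r)-c(r;\psi)|^2\,d\gamma(r),\qquad \hat c_n(r)=\frac1n\sum_{t=1}^ne^{ir\cdot Y_t}.$$

The Fourier transform of $\gamma$ is $k(x)=e^{-|x|^2/(4\tau)}$. Define
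$$q_\psi(y)=\int e^{ir\cdot y-U_\psi(r)}\,d\gamma(r)=\mathbb E_\psi\, k(y-Y)>0,\qquad K(\psi,\psi')=\int e^{-U_\psi-U_{\psi'}}\,d\gamma .$$
Expanding the square gives
$$I_n(\psi)=\|\hat c_n\|_{L^2(\gamma)}^2+K(\psi,\psi)-2\hat K_n(\psi),\qquad \hat K_n(\psi)=\frac1n\sum_{t=1}^nq_\psi(Y_t).\tag{4}$$

Write $K_0=K(\psi_0,\psi_0)$. The variable $L_N=q_{\psi_0}(Y)/K_0$ is positive with mean one, so it defines a probability measure $d\mathbb Q=L_N\,d\mathbb P$. Our first result is that $\mathbb Q$ has a relative entropy rate, around which the log-likelihood ratio concentrates.

**Theorem 3.1.** *For every admissible $\psi_0$ and every $\tau>0$, the limit*
$$R=R(\psi_0,\tau)=\lim_{N\to\infty}\frac1N\,\mathbb E[L_N\log L_N]$$
*exists, and $N^{-1}\log L_N\to R$ in $\mathbb Q$-probability. Moreover,*
$$0<R\le\min\Big\{\frac{\log2}{\alpha_0},\ \Big(\frac1{2\tau}\sum_{j\ge0}c_j(\psi_0)^2\Big)^{\alpha_0/2}\Big\}.\tag{5}$$

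**Proof.** See Appendix B. ∎

For example, if the true process is i.i.d., then $L_N$ is a product of independent factors, and $R=\mathbb E[L_1\log L_1]$ with
$$L_1=\frac{\int_{\mathbb R}\cos(rZ_1)\,e^{-|r|^{\alpha_0}-\tau r^2}dr}{\int_{\mathbb R} e^{-2|r|^{\alpha_0}-\tau r^2}dr}.$$

### 3.2. Asymptotic properties

We use two assumptions.

**Assumption 3.2.** $\Psi$ is a compact set of admissible parameters, with $\psi_0$ in its interior.

**Assumption 3.3.** No other point of $\Psi$ gives the process $(X_t)$ the same law as $\psi_0$.

**Remark 3.4.** Assumption 3.3 follows from the identification condition of [14] for any one value of $m$. By Kanter's uniqueness theorem [9], it only excludes a second parameter with the same $\alpha$ and the same function (2).

**Theorem 3.5.** *Fix $\tau>0$, suppose that Assumption 3.2 holds, and let $m=m_T\to\infty$ with $m<T$.*

*(i) If $\liminf\,(\log n)/m>R$ and Assumption 3.3 holds, then $\hat\psi_n\to\psi_0$ in probability.*

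*(ii) If $\limsup\,(\log n)/m<R$, there are $\delta,\kappa>0$ such that, for large $T$,*
$$\mathbb P\Big(\frac{\partial I_n}{\partial\alpha}(\psi)>0\ \text{ whenever }|\psi-\psi_0|\le\delta\Big)\ge1-e^{-\kappa m}.$$
*In particular, $\mathbb P(|\hat\psi_n-\psi_0|\le\delta)\to0$. The same holds for any choice of local minimizers or stationary points of $I_n$.*

**Proof.** See Appendix C. ∎

**Remark 3.6.**

- By (5), every sequence $m\to\infty$ with $m\le\log_2n$ satisfies the growth condition in (i), whatever $\psi_0$ and $\tau$. Every sequence with $m/\log n\to\infty$ satisfies the one in (ii).
- By (5) again, $1/R\to\infty$ as $\tau\to\infty$. A narrow enough weight therefore allows any given multiple of $\log n$, but no fixed $\tau$ allows a larger order.
- Consistency persists after $\hat c_n$ has ceased to approximate $c(\cdot;\psi_0)$ in relative norm. Indeed, $k\ge0$ gives $\|\hat c_n\|^2\ge1/n$. The Cauchy–Schwarz inequality gives $L_N\le K_0^{-1/2}$, so $\|c(\cdot;\psi_0)\|^2=K_0\le e^{-(2R-o(1))N}$. If $(\log n)/m$ has a limit in $(R,2R)$, then (i) applies although $\|\hat c_n-c(\cdot;\psi_0)\|/\|c(\cdot;\psi_0)\|\to\infty$.

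## 4. Conclusion

With a fixed Gaussian weight, the ECF estimator of an identifiable stable ARFISMA model with $1<\alpha<2$ tolerates blocks of length up to $R^{-1}\log n$, and the constant is exact. Longer blocks contain more information about the process, but this criterion cannot use it. Near the true parameter, the cross term in (4) becomes negligible, and the term $K(\psi,\psi)$ pushes $\alpha$ downwards.

We have not treated the critical case $m\sim R^{-1}\log n$, the rate of convergence below the threshold, or weights for which $\tau$ varies with $m$.

## Appendix A: preliminary lemmas

Throughout, $N$ is large and $\Psi$ satisfies Assumption 3.2. For Theorem 3.1, take $\Psi$ to be a small ball around $\psi_0$. The positive constants $C,\kappa$ do not depend on $N$ or $\psi$, and may change from line to line. Finitely many neighbourhoods as in (3) cover $\Psi$, so local estimates are uniform. Unless another parameter is in use, $\alpha$, $c_j$, $b_j$ and $U$ refer to $\psi_0$. We write $\nu(F)$ for an integral and $\mathrm{KL}$ for relative entropy.

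For an even convex function $H:\mathbb R^N\to[0,\infty)$, let $\nu_H=e^{-H}\gamma/\gamma(e^{-H})$. This measure is strongly log-concave, so every $\Lambda$-Lipschitz function $F$ satisfies (see [2])
$$\nu_H\big(e^{F-\nu_H(F)}\big)\le e^{\Lambda^2/(4\tau)}.\tag{6}$$
In particular, $x\cdot r$ is centred and sub-Gaussian, with variance at most $|x|^2/(2\tau)$. Put $\|F\|_*=\sup_H\nu_H(|F|)$. Jensen's inequality gives
$$|\log\gamma(e^{-H})-\log\gamma(e^{-H'})|\le\|H-H'\|_*,\qquad \mathrm{KL}(\nu_H\|\nu_{H'})\le2\|H-H'\|_*.\tag{7}$$
We abbreviate $\nu_{2U}$ to $\nu_0$. We also use the elementary inequality
$$\tfrac12|x+y|^\alpha+\tfrac12|x-y|^\alpha\le(x^2+y^2)^{\alpha/2}\le|x|^\alpha+|y|^\alpha.\tag{8}$$

Let $\bar a_j=\sup_O|a_j|$. By (3), $\bar a_j\le C$, and $\bar a_{-u}^2\le C(1+u)^{-2\beta}\min(1+u,N)$ for $u\ge0$. Consequently,
$$\sum_{j\le0}\bar a_j^{\alpha_-}=o(N),\qquad \bar a_j\le CN(N+1-j)^{-\beta}.\tag{9}$$

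For $\ell\ge1$, let $N_\ell=\lfloor N/\ell\rfloor$ and $J_i=\{(i-1)\ell+1,\dots,i\ell\}$ for $1\le i\le N_\ell$. Set $b_j^\ell=\sum_{t\in J_i}c_{t-j}r_t$ for $j\in J_i$, and $b_j^\ell=0$ for the remaining $j$. Finally, let $U^\ell=\sum_j|b_j^\ell|^\alpha$ and
$$\varepsilon_\ell=\frac1\ell\sum_{u=0}^{\ell-1}\Big(\sum_{j>u}|c_j|^\alpha\Big)^{1/\alpha}.$$
Note that $\varepsilon_\ell\to0$.

**Lemma A.1.**

*(a) $\|U_\psi\|_*\le CN$ and $\|U_\psi-U_{\psi'}\|_*\le CN|\psi-\psi'|$. Hence $K\ge e^{-CN}$, and $\log K$ is $CN$-Lipschitz in each argument.*

*(b) For fixed $\ell$, $\ \|U-U^\ell\|_*+\sum_{j=1}^N\|b_j-b_j^\ell\|_*\le C\varepsilon_\ell N+o(N)$, with $C$ independent of $\ell$.*

*(c) At every $\psi\in\Psi$, $\ \sum_{j=1}^N\nu_{2U_\psi}(|b_j|^\alpha)\ge\kappa N$.*

**Proof.** (a) Cauchy's estimates give $|\nabla_\psi a_j|\le C\bar a_j$ on a smaller neighbourhood. By (6), both $|b_j|^\alpha$ and its gradient in $\psi$ have norm $\|\cdot\|_*$ at most $C\bar a_j^{\alpha_-}$. Sum over $j$ using (9), and apply (7).

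(b) If $j\in J_i$ is at distance $u$ from the right end of $J_i$, then $b_j-b_j^\ell$ has $L^2(\nu_H)$ norm at most $C(\sum_{v>u}|c_v|^\alpha)^{1/\alpha}$. By Cauchy–Schwarz, the same bound holds for the $L^1$ norm of $|b_j|^\alpha-|b_j^\ell|^\alpha$. The other indices contribute $o(N)$ by (9).

(c) By (a), $\nu_{2U_\psi}$ has Lebesgue density at most $e^{CN}$. The map $r\mapsto(b_1,\dots,b_N)$ has determinant one. Thus, for a large constant $\lambda$,
$$\nu_{2U_\psi}\big(e^{-\lambda\sum_{j=1}^N|b_j|^\alpha}\big)\le(C\lambda^{-1/\alpha})^N\le e^{-N}.$$
Jensen's inequality gives the claim with $\kappa=1/\lambda$. ∎

The next lemma moves a supremum over $\psi$ outside an expectation at polynomial cost. Very large innovations prevent a direct Lipschitz argument, so we treat them by counting. We use the bound of Warren [17], in the form of [13, Theorem 6.2.1]: $M$ real polynomials of degree at most $\Delta$ in $v\le M$ variables have at most $(50\Delta M/v)^v$ sign patterns.

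**Lemma A.2.** *Let $\Pi$ be a function of $(Z_1,\dots,Z_N)$ with values in $(0,2^N]$, which changes by a factor of at most 3 when one coordinate is changed. For every closed $\mathcal B\subset\Psi$,*
$$\mathbb E\Big[\Pi\sup_{\psi\in\mathcal B}\frac{q_\psi(Y)}{K(\psi,\psi_0)}\Big]\le N^C\sup_{\psi\in\mathcal B,\ w\in\mathbb R^N}\frac{\mathbb E[\Pi\,q_\psi(Y+w)]}{K(\psi,\psi_0)}+e^{-\kappa N^2}.$$

**Proof.** Cover $\mathcal B$ by $N^C$ balls of radius $N^{-7}$ with centres in $\mathcal B$. By Lemma A.1(a), it is enough to show, for one such ball $\mathcal B_1$ with centre $\psi_1$, that
$$\mathbb E\big[\Pi\sup_{\mathcal B_1}q_\psi(Y)\big]\le N^C\sup_w\mathbb E[\Pi\,q_{\psi_1}(Y+w)]+e^{-\kappa N^2}.\tag{10}$$

*Coupling.* Take a neighbourhood $O$ as in (3) that contains a complex ball of fixed radius around $\psi_1$. By (1), blocks with all parameters in $\mathcal B_1$ can be realized on one Poisson process of points $(j,x)$, $j\le N$, $x\in\mathbb R$:
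$$Y(\psi)=\sum_{(j,x)}y_{j,x}(\psi),\qquad y_{j,x}(\psi)=\sigma(\alpha)\operatorname{sgn}(x)|x|^{-1/\alpha}a_j(\psi).$$
Call a point *large* if $|x|<t_j:=(N+1-j)^{-\alpha_-\beta}$, and *small* otherwise. The number of large points is Poisson with bounded mean. Write $Y(\psi)=S(\psi)+V(\psi)$ for the sums over small and large points.

By (3) and (9), the quantity $\bar y_{j,x}=\sup_O|y_{j,x}|$ is at most $CNt_j^{1/\alpha_-}\max(|x|^{-1/\alpha_-},|x|^{-1/\alpha_+})$. Therefore $\bar y_{j,x}\le CN$ at small points, and
$$\sum_j\int_{|x|\ge t_j}\bar y_{j,x}^2\,dx\le CN^2,\qquad \sum_j\int_{|x|<t_j}\bar y_{j,x}\,dx\le CN.$$

The series $S$ converges in mean square in the Hilbert space of square integrable holomorphic functions on $O$. By symmetry and the exponential formula for Poisson sums, each coordinate satisfies $\mathbb E e^{|S_t(\psi)|/N}\le C$ on $O$. By Jensen's inequality, the same bound holds for the average of $|S_t|$ over $O$. Markov's inequality and Cauchy's estimates now show that, outside an event of probability $e^{-\kappa N^2}$,
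$$\sup_{\mathcal B_1}\big(|S|+|\nabla S|\big)\le CN^4,\qquad \sup_O|V|\le e^{N^2}.\tag{11}$$
Realize the data in the same way at $\psi_0$, on an independent Poisson process, as $Y=S_0+V_0$. We may add $|S_0|\le CN^4$ to (11).

*Counting.* If $\sup_O|V|\le e^{N^2}$, the Taylor polynomial of degree $N^2$ of $V_0-V(\psi)$ at $\psi_1$ approximates it within $N^{-3}$ on $\mathcal B_1$. Round the values of this polynomial that lie in $[-2N^5,2N^5]^N$ down to the lattice $N^{-3}\mathbb Z^N$, and let $\mathcal W$ be the resulting set. The rounded value is determined by the signs of $O(N^9)$ polynomials of degree at most $N^2$, in a fixed number of variables. Hence $|\mathcal W|\le N^C$. If $\sup_O|V|>e^{N^2}$, put $\mathcal W=\emptyset$. In both cases $\mathcal W$ depends only on the large points.

On the event (11), for each $\psi\in\mathcal B_1$, the vector $Y-Y(\psi)$ either has norm at least $N$, or lies within $N^{-2}$ of $S_0-S(\psi_1)+w$ for some $w\in\mathcal W$. It follows that
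$$\sup_{\mathcal B_1}k(Y-Y(\psi))\le2\sum_{w\in\mathcal W}k(S_0-S(\psi_1)+w)+e^{-\kappa N^2}.$$

*Integration.* Let $\Pi_0$ be the value of $\Pi$ after the large points are deleted, and let $G$ be the number of large points in the two Poisson processes. Then $\Pi\le3^G\Pi_0$, $\mathbb E3^G\le C$ and $\mathbb P(G=0)\ge\kappa$. The small and large points are independent, so for every fixed $w$,
$$\mathbb P(G=0)\,\mathbb E\big[\Pi_0\,k(S_0-S(\psi_1)+w)\big]\le\mathbb E[\Pi\,q_{\psi_1}(Y+w)].$$
Integrating first over the small points and then over the large ones proves (10). The exceptional terms contribute at most $C2^Ne^{-\kappa N^2}$. ∎

**Lemma A.3.** *If $\sum_{j\le N}|u_j|^\alpha<\infty$, then*
$$\mathbb Q(\cos(u\cdot Z))\ge\exp\Big(-\sum_j\nu_0\big((b_j^2+u_j^2)^{\alpha/2}-|b_j|^\alpha\big)\Big)\ge\mathbb E\cos(u\cdot Z).\tag{12}$$
*Consequently, $\mathbb Q(|u\cdot Z|)\le\mathbb E|u\cdot Z|$.*

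**Proof.** By the Fourier expression of $q_{\psi_0}$, the left side of (12) equals $\nu_0\big(\exp\{-\sum_j(|b_j+u_j|^\alpha-|b_j|^\alpha)\}\big)$. Apply Jensen's inequality, the symmetry of $\nu_0$, and (8). The last claim follows from $|x|=\frac2\pi\int_0^\infty(1-\cos tx)\,t^{-2}dt$. ∎

For a function $f$ on $\mathbb R^\ell$, write $\bar f=N_\ell^{-1}\sum_if(Z_{J_i})$. We now show that the blocks which carry the mean of $q_\psi(Y)$ have prescribed local statistics.

**Lemma A.4.** *For each $\ell$ there is a symmetric probability measure $\mu_\ell$ on $\mathbb R^\ell$ with the following property. For every even, bounded, continuous $f$ and every $\varepsilon>0$, there are $\delta,\kappa>0$ such that*
$$\mathbb E\Big[\sup_{|\psi-\psi_0|\le\delta}q_\psi(Y)\,;\ |\bar f-\mu_\ell(f)|>\varepsilon\Big]\le e^{-\kappa N}K_0.\tag{13}$$
*In particular, $\bar f\to\mu_\ell(f)$ in $\mathbb Q$-probability.*

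**Proof.** *Duality.* Let $\mathcal D$ be the set of even real $f$ such that the Fourier transform of $fp^{\otimes\ell}$ is smooth with compact support. Since $1/p$ grows polynomially, these functions are bounded. They also approximate every even $f\in C_c^\infty$ uniformly, because smooth truncations of the Fourier transform of $fp^{\otimes\ell}$ converge in the Schwartz space.

Fix $f\in\mathcal D$, and put
$$f^*(x)=e^{\sum_j|x_j|^\alpha}\,\mathbb E\big[f(Z_{J_1})\cos(x\cdot Z_{J_1})\big],\qquad F(r)=\sum_if^*(b_{J_i}(r)).$$
The function $f^*$ is Lipschitz with compact support. For $|\lambda|$ so small that $|\lambda f|,|\lambda f^*|\le1/2$, let $\Pi_\lambda=\prod_i(1+\lambda f(Z_{J_i}))$. Independence of the innovations gives, for every $w$,
$$\frac{\mathbb E[\Pi_\lambda q_\psi(Y+w)]}{K(\psi,\psi_0)}=\nu_{U+U_\psi}\Big(\cos(r\cdot w)\prod_i\big(1+\lambda f^*(b_{J_i})\big)\Big)\le\nu_{U+U_\psi}(e^{\lambda F}).\tag{14}$$

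*Concentration.* Under long memory, $F$ need not be $C\sqrt N$-Lipschitz, so (6) is insufficient. We use the convexity of $U$ instead, by the method of Maurey described in [2].

Let $\omega(x,y)=|x|^\alpha+|y|^\alpha-2|(x+y)/2|^\alpha$. For $x$ in a bounded set, $\omega(x,y)\ge\kappa\min(1,|x-y|^2)$. Indeed, $|\cdot|^\alpha$ is strongly convex on bounded intervals, and $\omega$ increases as $y$ moves away from $x$.

Put $W=\tau|r|^2+U+U_\psi$. Since $f^*$ is Lipschitz with compact support,
$$W(r)+W(r')-2W\Big(\frac{r+r'}2\Big)\ge\kappa\sum_i\big|f^*(b_{J_i}(r))-f^*(b_{J_i}(r'))\big|^2\ge\frac\kappa N|F(r)-F(r')|^2.$$
For $\nu=\nu_{U+U_\psi}$, the Prékopa–Leindler inequality therefore gives $\nu(F\le y)\,\nu(F\ge y+x)\le e^{-\kappa x^2/N}$ for all $y$ and all $x>0$. Thus $F$ is sub-Gaussian around its median, and
$$\nu\big(e^{\lambda(F-\nu(F))}\big)\le e^{C\lambda^2N}\qquad(\lambda\in\mathbb R).\tag{15}$$
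The entropy inequality and (7) then yield, for every even convex $H$,
$$|\nu_H(F)-\nu_0(F)|\le C\big(N\|H-2U\|_*\big)^{1/2}.\tag{16}$$

*The limit.* Apply (16) to $H=2U^M$, where $M$ is a multiple of $\ell$. Let $F^M$ be $F$ with $b^M$ in place of $b$. Lemma A.1(b) gives
$$|\nu_0(F)-\nu_{2U^M}(F^M)|\le C\varepsilon_M^{1/2}N+o(N).$$
Under $\nu_{2U^M}$, the complete blocks of length $M$ are i.i.d., with a law that does not depend on $N$. Hence $\nu_{2U^M}(F^M)/N_\ell$ converges. Letting $M\to\infty$ shows that $\nu_0(F)/N_\ell$ converges.

By the term linear in $\lambda$ in the identity of (14), $\nu_0(F)/N_\ell=\mathbb Q(\bar f)$. The averages over $i$ of the $\mathbb Q$-laws of $Z_{J_i}$ are symmetric, and they are tight by Lemma A.3. Their integrals converge on $\mathcal D$, so they converge weakly to a symmetric probability measure $\mu_\ell$.

*Conclusion.* Combine (14)–(16) with Lemmas A.1(a) and A.2, using $|\lambda|\sqrt\delta\le\lambda^2+\delta$:
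$$\mathbb E\Big[\Pi_\lambda\sup_{|\psi-\psi_0|\le\delta}q_\psi(Y)\Big]\le K_0\exp\big\{\lambda N_\ell\mu_\ell(f)+CN(\lambda^2+\delta)+o(N)\big\}.$$
Also $\Pi_\lambda\ge\exp(\lambda N_\ell\bar f-C\lambda^2N)$. Taking $\lambda$ small, of either sign, and $\delta=\lambda^2$ proves (13) for $f\in\mathcal D$.

Uniform approximation extends (13) to even $f\in C_c$. For general $f$, choose an even cutoff $0\le\chi\le1$ in $C_c$ with $\mu_\ell(\chi)$ close to 1. Apply (13) to $f\chi$ and to $\chi$, and use $|f-f\chi|\le\|f\|_\infty(1-\chi)$. ∎

## Appendix B: proof of Theorem 3.1

Define
$$R=\sup_{\ell\ge1}\ \ell^{-1}\,\mathrm{KL}(\mu_\ell\|p^{\otimes\ell}).$$
We show that this number has the stated properties. By the Donsker–Varadhan formula, $\mathrm{KL}(\mu_\ell\|p^{\otimes\ell})$ is the supremum of $\mu_\ell(f)-\log\mathbb Ee^{f(Z_{J_1})}$ over bounded continuous $f$. By symmetry and convexity, even functions suffice.

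**• Positivity.** The function $\varphi(x)=1+|x|^\alpha-(1+x^2)^{\alpha/2}$ is continuous, and positive for $x\ne0$. Thus $|x|^\alpha\le\varepsilon(1+x^2)+C_\varepsilon\varphi(x)$ for every $\varepsilon>0$. Since $\nu_0(b_j^2)\le C$, Lemma A.1(c) gives $\sum_{j=1}^N\nu_0(\varphi(b_j))\ge\kappa N$.

By (12), $\mathbb Q(\cos Z_j)\ge e^{-1}(1+\nu_0(\varphi(b_j)))$. Averaging over $j$ gives $\mu_1(\cos)>e^{-1}=\mathbb E\cos Z_1$. Hence $\mu_1\ne p$ and $R>0$.

**• Lower bound on $L_N$.** Let $0<R'<R$. Choose $\ell$ and an even, bounded, continuous $f$ with $\mathbb Ee^{f(Z_{J_1})}=1$ and $\mu_\ell(f)>\ell R'$. Put $\mathcal A=\{N_\ell\bar f\ge NR'\}$. Markov's inequality and Lemma A.4 give, for some $\delta,\kappa>0$,
$$\mathbb P(\mathcal A)\le e^{-NR'},\qquad \mathbb E\Big[\sup_{|\psi-\psi_0|\le\delta}q_\psi(Y)\,;\ \mathcal A^c\Big]\le e^{-\kappa N}K_0.\tag{17}$$
For $R''<R'$, it follows that
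$$\mathbb Q(L_N\le e^{NR''})\le e^{N(R''-R')}+e^{-\kappa N}\to0.\tag{18}$$

**• The upper bounds in (5).** We have $L_N\le\gamma(e^{-U})/\gamma(e^{-2U})$. The substitution $r=2^{1/\alpha}r'$ bounds this ratio by $2^{N/\alpha}$. By (7), (6) and (9), its logarithm is also at most
$$\|U\|_*\le N\Big(\frac1{2\tau}\sum_jc_j^2\Big)^{\alpha/2}+o(N).$$
Together with (18), this proves (5). In particular, $R$ is finite.

**• Upper bound on the entropy.** Let $(Z',Y')$ be an independent copy of $(Z,Y)$, and put $\xi=Y-Y'$. Extend $\mathbb Q$ to the pair by $d\mathbb Q=K_0^{-1}k(\xi)\,d\mathbb P$. Under this extension, both $Z$ and $Z'$ have the original law $\mathbb Q$.

For $t\in J_i$, put $\xi_t^\ell=\sum_{j\in J_i}c_{t-j}(Z_j-Z_j')$. Lemma A.3 gives $\sum_{t\le\ell N_\ell}\mathbb Q(|\xi_t-\xi_t^\ell|)\le C\varepsilon_\ell N$. For $\eta>0$, define
$$k_\eta(x)=\prod_{t=1}^{\ell N_\ell}\big(e^{-x_t^2/(4\tau)}+\eta\big).$$
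Then $k_\eta\ge k$, and the logarithm of each factor is $C_\eta$-Lipschitz. Hence
$$\mathbb Q\big(\log k(\xi)-\log k_\eta(\xi^\ell)\big)\le C_\eta\varepsilon_\ell N.$$

By independence of the sub-blocks, $\mathbb E[k_\eta(\xi^\ell)\mid Z]=e^{N_\ell\bar f}$ for an even, bounded, continuous $f$ that does not depend on $N$. The variable $q_{\psi_0}(Y)\,e^{-N_\ell\bar f}\,k_\eta(\xi^\ell)/k(\xi)$ has $\mathbb Q$-mean one. Jensen's inequality, Lemma A.4 and the Donsker–Varadhan formula therefore give
$$\begin{aligned}\mathbb Q(\log q_{\psi_0}(Y))&\le N_\ell\,\mu_\ell(f)+C_\eta\varepsilon_\ell N+o(N)\\&\le NR+\log\mathbb E\,k_\eta(\xi^\ell)+C_\eta\varepsilon_\ell N+o(N).\end{aligned}\tag{19}$$

Let $r_I$ denote $r$ with the coordinates outside $I$ set to zero. Expanding the product yields
$$\mathbb E\,k_\eta(\xi^\ell)=\sum_{I\subset\{1,\dots,\ell N_\ell\}}\eta^{|I|}\,\gamma\big(e^{-2U^\ell(r_{I^c})}\big).$$
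By (8), applied to one coordinate at a time, the $\gamma$-average of $U^\ell(r)$ over $r_I$ is at most $U^\ell(r_{I^c})+C|I|$. Here $C$ does not depend on $\ell$, because $\sum_j|c_j|^\alpha<\infty$. Jensen's inequality gives $\gamma(e^{-2U^\ell(r_{I^c})})\le e^{C|I|}\gamma(e^{-2U^\ell})$. By (7) and Lemma A.1(b),
$$\mathbb E\,k_\eta(\xi^\ell)\le(1+C\eta)^NK_0\,e^{C\varepsilon_\ell N+o(N)}.$$
Insert this in (19), and let $N\to\infty$, then $\ell\to\infty$, then $\eta\to0$. We obtain
$$\limsup N^{-1}\mathbb Q(\log L_N)\le R.$$

Finally, $\mathbb Q((\log L_N)^-)\le1$. With (18), this shows that the negative part of $N^{-1}\log L_N-R$ tends to zero in $\mathbb Q$-mean. The last display gives the same for the positive part. ∎

## Appendix C: proof of Theorem 3.5

We first establish two properties of the deterministic function $K$.

**Lemma C.1.** *On $\Psi$, $\ \frac{\partial}{\partial\alpha}\log K(\psi,\psi)\ge\kappa N$.*

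**Proof.** All quantities in this proof are taken at $\psi$. The derivative equals $-2\sum_j\nu_{2U_\psi}(|b_j|^\alpha\log|b_j|)$. If $a_j\ne0$, Prékopa's theorem shows that $b_j$ has a density $e^{-2|x|^\alpha}w_j(x)$ with $w_j$ even and log-concave. In particular, $w_j$ is nonincreasing on $(0,\infty)$.

Let $\pi$ be the probability measure on $(0,\infty)$ with density proportional to $x^\alpha e^{-2x^\alpha}$. Then $\pi(x^\alpha)=(1+1/\alpha)/2<1$. Chebyshev's association inequality and Jensen's inequality give
$$\frac{\nu_{2U_\psi}(|b_j|^\alpha\log|b_j|)}{\nu_{2U_\psi}(|b_j|^\alpha)}=\frac{\pi(w_j\log x)}{\pi(w_j)}\le\pi(\log x)\le\frac1\alpha\log\frac{1+1/\alpha}2\le-\kappa.$$
Now apply Lemma A.1(c). ∎

**Lemma C.2.** *Under Assumption 3.3, for each $\delta>0$ there is $\kappa>0$ such that*
$$K(\psi,\psi_0)^2\le e^{-\kappa N}K(\psi,\psi)K_0\qquad(\psi\in\Psi,\ |\psi-\psi_0|\ge\delta).$$

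**Proof.** By compactness, it suffices to treat a neighbourhood of a point $\psi_1\ne\psi_0$.

For a finitely supported sequence $h$, the quantity $U_\psi(h)$ does not depend on $N$ and is invariant under translation of $h$. It is positive if $h\ne0$, and it is continuous in $\psi$. By Assumption 3.3, $U_{\psi_1}(h')\ne U_{\psi_0}(h')$ for some $h'$. Let $h$ be the difference between $h'$ and its translate by a multiple of $s$. As this multiple grows, $U_\psi(h)\to2U_\psi(h')$, so we can arrange that $U_{\psi_1}(h)\ne U_{\psi_0}(h)$. By the last bound in (3), $\sum_j|b_j(h)|\le C$ uniformly on $\Psi$.

For any translate of $h$ supported in $\{1,\dots,N\}$, completing the square gives
$$\nu_{2U_\psi}(e^{2\tau\lambda h\cdot r})=e^{\tau\lambda^2|h|^2}\,\nu_{2U_\psi}\big(e^{-2[U_\psi(r+\lambda h)-U_\psi(r)]}\big).$$
Differentiation in $y$ shows that $\big||x+y|^\alpha-|x|^\alpha-|y|^\alpha\big|\le4|y||x|^{\alpha-1}$. So, with $\alpha$ and $b_j$ taken at $\psi$ and $\lambda\ge1$,
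$$|U_\psi(r+\lambda h)-U_\psi(r)-\lambda^\alpha U_\psi(h)|\le4\lambda\sum_j|b_j(h)|\,|b_j(r)|^{\alpha-1}.$$
By convexity, (6) and Young's inequality,
$$\nu_{2U_\psi}\big(e^{8\lambda\sum_j|b_j(h)||b_j(r)|^{\alpha-1}}\big)\le\sup_j\nu_{2U_\psi}\big(e^{C\lambda|b_j(r)|^{\alpha-1}}\big)\le e^{C\lambda^{2/(3-\alpha)}}.$$
Using Jensen's inequality for the lower bound, we obtain, uniformly in $N$ and in the translate,
$$\log\nu_{2U_\psi}(e^{2\tau\lambda h\cdot r})=\tau\lambda^2|h|^2-2\lambda^\alpha U_\psi(h)+O(\lambda^{2/(3-\alpha)}).$$

For $1<\alpha<2$ we have $2/(3-\alpha)<\alpha$. Hence we can fix $\lambda$ so that these logarithms, at $\psi_0$ and at any $\psi$ near $\psi_1$, differ by at least 1, always with the same sign. Both means are at least 1, so they also differ by at least 1. By (6), truncating $e^{2\tau\lambda h\cdot r}$ at a large constant $M$ changes each mean by at most $1/4$.

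The sum of $\min(M,e^{2\tau\lambda h\cdot r})$ over the translates is $C\sqrt N$-Lipschitz, and its means under $\nu_{2U_\psi}$ and $\nu_0$ differ by at least $N/3$. By (6), there is a set $E$ with $\nu_0(E)\le e^{-\kappa N}$ and $\nu_{2U_\psi}(E^c)\le e^{-\kappa N}$. Applying Cauchy–Schwarz on $E$ and on $E^c$,
$$\frac{K(\psi,\psi_0)}{\sqrt{K(\psi,\psi)K_0}}=\int\sqrt{d\nu_{2U_\psi}\,d\nu_0}\le2e^{-\kappa N/2}.\qquad∎$$

**• Proof of (i).** Choose $\varepsilon>0$ such that $\log n\ge(R+4\varepsilon)N$ for large $T$. We first show that
$$\hat K_n(\psi_0)/K_0\ge1-o_{\mathbb P}(1).\tag{20}$$

The function $\log q_{\psi_0}$ is $CN^2$-Lipschitz. Indeed, $q_{\psi_0}$ is proportional to a mixture of translates of the density of $\sum_{j=1}^Na_jZ_j$. The function $\log p$ is Lipschitz, and the inverse of the triangular matrix $(c_{t-j})_{t,j=1}^N$ has bounded entries, by the proof of (3) applied to the reciprocal of (2).

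Let $M=\lceil e^{\varepsilon N}\rceil$, $\tilde Y=\sum_{j>-M}a_jZ_j$ and $\tilde L=q_{\psi_0}(\tilde Y)/K_0$. The event $\mathcal E=\{|Y-\tilde Y|\le N^{-3}\}$ is independent of $\tilde Y$, and $\mathbb P(\mathcal E)\to1$ by (3). On $\mathcal E$ we have $L_N/\tilde L=e^{O(1/N)}$, so $\mathbb E\tilde L\le1+o(1)$. The Fourier expression of $q_{\psi_0}$ gives $\mathbb E\tilde L\ge1$.

Put $L^\circ=\tilde L\,\mathbf 1\{\tilde L\le e^{(R+2\varepsilon)N}\}$. By Theorem 3.1,
$$\mathbb P(\mathcal E)\,\mathbb E(\tilde L-L^\circ)\le2\,\mathbb Q\big(L_N>e^{(R+\varepsilon)N}\big)\to0,$$
so $\mathbb EL^\circ\to1$. The time shifts of $L^\circ$ are $(M+N)$-dependent. Their average over the $n$ blocks thus has variance at most $C(M+N)e^{(R+2\varepsilon)N}/n\to0$. Since $L_N\ge e^{-C/N}L^\circ\mathbf 1_{\mathcal E}$ and $\mathbb E[L^\circ;\mathcal E^c]\to0$, this proves (20).

By (4) and (20), with probability tending to one,
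$$I_n(\psi_0)-\|\hat c_n\|^2\le-K_0/2.$$

Next apply Lemma A.2 with $\Pi=1$. The Fourier expression gives $\mathbb E\,q_\psi(Y+w)\le K(\psi,\psi_0)$ for every $w$. By stationarity and Markov's inequality, $\hat K_n(\psi)\le N^CK(\psi,\psi_0)$ for all $\psi\in\Psi$, with probability tending to one. For any fixed $\delta>0$ and all $\psi\in\Psi$ with $|\psi-\psi_0|\ge\delta$, Lemma C.2 then gives
$$I_n(\psi)-\|\hat c_n\|^2=K(\psi,\psi)-2\hat K_n(\psi)\ge-\frac{\hat K_n(\psi)^2}{K(\psi,\psi)}\ge-N^Ce^{-\kappa N}K_0>-K_0/2.$$
No such $\psi$ minimizes $I_n$, which proves (i).

**• Proof of (ii).** Choose $R'$ with $\limsup\,(\log n)/N<R'<R$, and take $\mathcal A$ and $\delta$ as in (17), with the ball of radius $\delta$ inside $\Psi$. The probability that some time shift of $\mathcal A$ occurs among the $n$ blocks is at most $ne^{-NR'}\le e^{-\kappa N}$. The second bound in (17) and Markov's inequality then give a constant $\kappa_1>0$ such that, with probability at least $1-e^{-\kappa N}$,
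$$\sup_{|\psi-\psi_0|\le\delta}\hat K_n(\psi)\le e^{-\kappa_1N}K_0.\tag{21}$$

We transfer this bound to the derivative. By (9) and Minkowski's inequality, each derivative of $U_\psi$ in $\alpha$ has norm $O(N)$ in every $L^v(\gamma)$ with $v<\infty$. The chain rule and Hölder's inequality give
$$|\partial_\alpha^v\hat K_n|\le\gamma(|\partial_\alpha^ve^{-U_\psi}|)\le C_vN^v\qquad(v\ge1).$$
On an interval of fixed length, the Landau–Kolmogorov inequality states that
$$\|u'\|_\infty\le C_v\big(\|u\|_\infty+\|u\|_\infty^{1-1/v}\|u^{(v)}\|_\infty^{1/v}\big).$$
Apply it to $\hat K_n$ as a function of $\alpha$. Since $K_0\ge e^{-CN}$, a large fixed $v$ turns (21) into
$$\sup_{|\psi-\psi_0|\le\delta/2}|\partial_\alpha\hat K_n(\psi)|\le e^{-\kappa_1N/2}K_0.$$

On the other hand, Lemmas C.1 and A.1(a) give
$$\partial_\alpha K(\psi,\psi)\ge\kappa N\,e^{-CN|\psi-\psi_0|}K_0.$$
Choose $\delta'\le\delta/2$ with $C\delta'<\kappa_1/2$. By (4), on the event (21) we have $\partial_\alpha I_n(\psi)>0$ whenever $|\psi-\psi_0|\le\delta'$. This ball lies in the interior of $\Psi$, so it contains no stationary point and no local or global minimizer. ∎

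## References

[1] G. Ben Arous, L. V. Bogachev and S. A. Molchanov, Limit theorems for sums of random exponentials. Probability Theory and Related Fields, 132 (2005) 579–612.

[2] S. G. Bobkov and M. Ledoux, From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. Geometric and Functional Analysis, 10 (2000) 1028–1052.

[3] F.-X. Briol, A. Barp, A. B. Duncan and M. Girolami, Statistical inference for generative models with maximum mean discrepancy. Preprint, 2019.

[4] S. Chatterjee and P. Diaconis, The sample size required in importance sampling. Annals of Applied Probability, 28 (2018) 1099–1135.

[5] B.-E. Chérief-Abdellatif and P. Alquier, Finite sample properties of parametric MMD estimation: robustness to misspecification and dependence. Bernoulli, 28 (2022) 181–213.

[6] B. Derrida, Random-energy model: an exactly solvable model of disordered systems. Physical Review B, 24 (1981) 2613–2626.

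[7] A. K. Diongue, A. Diop and M. Ndongo, Seasonal fractional ARIMA with stable innovations. Statistics and Probability Letters, 78 (2008) 1404–1411.

[8] A. Feuerverger, An efficiency result for the empirical characteristic function in stationary time-series models. Canadian Journal of Statistics, 18 (1990) 155–161.

[9] M. Kanter, The $L^p$ norm of sums of translates of a function. Transactions of the American Mathematical Society, 179 (1973) 35–47.

[10] J. L. Knight and J. Yu, Empirical characteristic function in time series estimation. Econometric Theory, 18 (2002) 691–721.

[11] P. S. Kokoszka and M. S. Taqqu, Fractional ARIMA with stable innovations. Stochastic Processes and their Applications, 60 (1995) 19–47.

[12] M. M. Ljungdahl and M. Podolskij, A minimal contrast estimator for the linear fractional stable motion. arXiv:1911.04341.

[13] J. Matoušek, Lectures on Discrete Geometry. Springer, 2002.

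[14] M. Ndongo, A. K. Diongue, A. Diop and S. Dossou-Gbété, Estimation for seasonal fractional ARIMA with stable innovations via the empirical characteristic function method. arXiv:1211.7262.

[15] A. Ramdas, S. J. Reddi, B. Póczos, A. Singh and L. Wasserman, On the decreasing power of kernel and distance based nonparametric hypothesis tests in high dimensions. Proceedings of AAAI, 2015.

[16] G. Samorodnitsky and M. S. Taqqu, Stable Non-Gaussian Random Processes. Chapman & Hall, 1994.

[17] H. E. Warren, Lower bounds for approximation by nonlinear manifolds. Transactions of the American Mathematical Society, 133 (1968) 167–178.

[18] V. M. Zolotarev, One-Dimensional Stable Distributions. American Mathematical Society, 1986.
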